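# Understanding the Price of Graph Injection Attack: Θ(k) Nodes per Modified Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Injection Attack (GIA) adds malicious nodes to a graph, whereas a Graph Modification Attack (GMA) edits existing edges and features. The main theorem of Chen et al. (2022) asserts that, on a linearized graph neural network, GIA is at least as harmful as GMA at equal budget. We show that this assertion fails at every depth, and we determine the correct order of the budget. For a $k$-layer model with a symmetric feature range and any correctly classified victim, $O(k\Delta)$ injected nodes of bounded degree do at least as much harm as any $\Delta$ edge flips. In the worst case $\Omega(k\Delta)$ nodes are necessary, however large the degree cap. When the clean features use little of the admissible range, our attack needs fewer nodes than GMA needs edges. Feature perturbations have a different price: changing $\Delta$ nodes by $\epsilon$ can cost order $\epsilon\sqrt{kd_u\Delta}$ injected nodes at a victim of degree $d_u$, and this order is also tight.

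## 1 Introduction

Graph Neural Networks (GNNs) can be misled by a few changes to the edges or features of their input (Zügner et al., 2018). An adversary who cannot edit existing data may still be able to create nodes, and such injections work well in experiments (Wang et al., 2018; Zou et al., 2021; Tao et al., 2021). To compare robustness under the two threats, one needs to know how many injected nodes a modification is worth.

The closest work is Theorem 1 of Chen et al. (2022), whose answer is at most one. Their argument replaces each added edge by a path through a new node, and solves for that node's features. Later theory provides certificates against injection (Lai et al., 2024), optimal real-weighted injections (Kohli & Sikdar, 2026) and optimal relaxed feature attacks (Mafi et al., 2026). To our knowledge, the comparison of the two budgets has not been revisited.

We find that the features this argument requires can lie outside the admissible range, and that no other construction rescues the one-for-one claim. We therefore compare the attacks afresh, using the random-walk view of propagation (Xu et al., 2018). An edge flip can redirect the walk for all of its $k$ steps. Injected nodes must hold the walk for that long to have a similar effect, and this takes order $k$ nodes. Our contributions are the following.

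- We prove that GIA dominates every GMA once its budget is scaled appropriately. The result covers additions, deletions and feature changes, at every depth and for every convex margin loss (Theorem 1).
- We prove that the factor $k$ is necessary for every degree cap, and refute the equal-budget claim at every depth (Theorem 2).
- We prove a matching lower bound for feature changes, whose price is unbounded even at depth two (Theorem 3).

## 2 Preliminaries

### 2.1 Graph Neural Networks

Let $\mathcal G=(A,X)$ be a finite simple undirected graph without isolated nodes, with features $X\in\mathbb R^{|V|\times F}$. Let $\mathcal N[v]$ be the closed neighborhood of $v$, and let $d_v=|\mathcal N[v]|\ge2$. As in Chen et al. (2022), the model is the linearized GNN (Wu et al., 2019)
$$f(\mathcal G)=\hat A^kX\Theta,\qquad \hat A_{vw}=\frac{(A+I)_{vw}}{\sqrt{d_vd_w}} .$$
The weight matrix is fixed, and $\Theta_c$ is its column for class $c$. Degrees are recomputed after an attack.

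A victim $u$ with label $y$ has *margins* $f(\mathcal G)_{uc}-f(\mathcal G)_{uy}$ for $c\ne y$. It is correctly classified if no margin is positive. A *margin loss* is a real-valued convex function of the margins that is nondecreasing in each. Cross-entropy, the hinge loss and the largest margin are examples. The adversary minimizes $\mathcal L_{\rm atk}$, the negative of the victim's loss.

### 2.2 Graph Adversarial Attack

**Graph Modification Attack.** A GMA flips (adds or deletes) at most $\Delta_A$ undirected edges. It also changes at most $\Delta_X$ rows of $X$, each by at most $\epsilon\in[0,2]$ in sup norm. For an edge-only attack, $\epsilon=0$.

**Graph Injection Attack.** A GIA adds nodes, each with between $1$ and $b$ neighbors, which may be old or new. Their features lie in $\mathcal D_X=[\min X,\max X]^F$.

**Threat Model.** Both attacks happen at test time, without a defense. We compare optimal adversaries, so both may depend on $\Theta$.

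## 3 Power and Price of Graph Injection Attack

We first give a budget with which GIA is at least as harmful as GMA, and then show that its order cannot be reduced.

### 3.1 Power of Graph Injection Attack

Chen et al. attribute the strength of GIA to its freedom in choosing features. The next quantity measures that freedom.

**Definition 3.1 (Feature Load).** The load $\kappa$ is the supremum of $|X_v\theta|/\|\theta\|_1$ over all nodes $v$ and all nonzero nonnegative combinations $\theta$ of the vectors $\Theta_c-\Theta_y$. If there is no such $\theta$, set $\kappa=0$.

We assume that $[-1,1]^F\subseteq\mathcal D_X$ and $\kappa\le1$. If the feature range is symmetric, both hold automatically after scaling it to $[-1,1]$.

**Theorem 1.** *There are absolute constants $K$ and $b_0$ with the following property. Let $u$ be correctly classified, and suppose that*

*(i) $b\ge b_0$, or (ii) $b\ge3$ and $\kappa\le1/10$, or (iii) $b\ge1$ and $k\le2$.*

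*Then for every margin loss and every GMA, there is a GIA with at most*
$$K\Big(k+(\kappa+\epsilon)\,k\,\Delta_A+\epsilon\sqrt{k\,d_u\,\Delta_X}\Big)$$
*injected nodes such that $\mathcal L_{\rm atk}(f(\mathcal G'_{\rm GIA}))\le\mathcal L_{\rm atk}(f(\mathcal G'_{\rm GMA}))$.*

The proof is in Appendix B.3. For edge attacks the budget is $O(k\Delta_A)$, whatever the graph, and $\Delta_A$ need not be small. If also $\kappa\le1/(4Kk)$ and $\Delta_A\ge4Kk$, then $\Delta_A/2$ nodes suffice. Appendix A extends the edge bound to many well-separated victims.

### 3.2 Price of Graph Injection Attack

**Definition 3.2 (Beating Injection).** On a two-class instance, a GMA *beats $m$ injections* if it makes the victim's margin positive, while that margin is negative on the clean graph and after every GIA with at most $m$ nodes.

In this situation the optimal GMA is strictly more harmful, in both cross-entropy and classification error.

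**Theorem 2.** *Let $b,\Delta\ge1$. For each statement below and each indicated $k$ and $m$, there is an instance with $\mathcal D_X=[-1,1]^2$ on which it holds.*

*(a) For $k\ge16$ and $m<k\Delta/300$, $\Delta$ edge deletions beat $m$ injections.*

*(b) For $k\ge2$, $\Delta$ edge additions beat $\Delta$ injections.*

*(c) For $k\ge4$ and $m<k\Delta/(64(b+1)^3)$, $\Delta$ edge additions beat $m$ injections.*

*(d) For $k\ge5$, $b=1$ and any $m$, one edge addition beats $m$ injections.*

*(e) For $k=1$, one edge deletion beats one injection.*

The proof is in Appendix B.4. Parts (b) and (e) refute Theorem 1 of Chen et al. (2022) at every depth. Parts (a) and (b), together with Theorem 1, settle the order of the budget: **for all $k\ge2$, $\Delta\ge1$ and $b\ge b_0$, matching $\Delta$ edge flips takes $\Theta(k\Delta)$ injected nodes in the worst case**, with absolute implied constants.

By (c), additions alone already have this price when $b$ is fixed. By (d), Theorem 1 needs some condition on $b$.

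**Theorem 3.** *Let $k\ge2$, $b,\Delta\ge1$ and $\epsilon\in(0,2]$. There are instances with $\mathcal D_X=[-1,1]^2$ and arbitrarily large $d_u$ on which changing $\Delta$ feature entries by $\epsilon$ beats $\lfloor10^{-4}\epsilon\sqrt{kd_u\Delta}/b\rfloor$ injections.*

The proof is in Appendix B.5. Thus, for fixed $b$, the last term of Theorem 1 has the right order in all four of its parameters as $d_u$ grows.

## 4 Trap Injection Attack

### 4.1 Random-Walk Objective

Appendix B.3 reduces every margin loss to a scalar problem. Each node has a *score* $x_v\in[-\kappa,\kappa]$, injected nodes may take score $1$, and the adversary maximizes $z=(\hat A^kx)_u$.

Let $(W_j)$ be the walk that steps to a uniform element of the closed neighborhood, with transition matrix $P$. Then $\hat A^j_{vw}=\sqrt{d_v/d_w}\,P^j(v,w)$. Writing $D=d_u$, we get
$$z=\sqrt D\;\mathbb E_u\,g(W_k),\qquad g(v)=x_v/\sqrt{d_v}.\tag{1}$$
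Let $N$ count the visits to $u$ at times $0,\dots,k-1$, and put
$$p_j=P^j(u,u),\qquad \mu=\mathbb EN=\sum_{j<k}p_j\in[1,k].$$
An edge flip changes $z$ by $O(\kappa\mu/\sqrt D)$ (Lemma 3). We therefore seek $O(k)$ nodes that gain order $\mu/\sqrt D$.

### 4.2 Injection Strategy

**Definition 4.1 (Trap).** A trap is a rooted tree of injected nodes, all of score $1$, whose root is joined to $u$. A *pendant* is a one-node trap. The *$(B,L)$-trap* starts from the complete $B$-ary tree with $H$ levels, where $H\ge3$ is least with $B^{H-3}\ge k$. Each tree node then receives $L$ further children, called *middle nodes*, and each middle node receives two *leaves*.

Traps are related in spirit to PageRank link farms (Gyöngyi & Garcia-Molina, 2005). The difficulty here comes from the factor $1/\sqrt{d_v}$ in (1). A trap needs branching to hold the walk, and branching lowers $g$. It may therefore capture walks that would have been worth more outside. Since capture is roughly proportional to $N$, we control this loss through the deviation of $N$ from a constant.

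**Lemma 1.** *Let $c_0=4\cdot10^{-4}$. Under any of (i)–(iii), there are a trap with $O(k)$ nodes and degrees at most $b$, and numbers $s_1,\dots,s_k\in[c_0,1]$, with the following properties.*

*(a) If the trap is attached to a graph without isolated nodes and with scores in $[-\kappa,1]$, the walk from its root satisfies $\sqrt2\,\mathbb E\,g(W_{i-1})\ge s_i$ for $1\le i\le k$.*

*(b) For every graph without isolated nodes and every $u$, some integer $n\ge1$ satisfies*
$$\sum_{j<k}p_js_{k-j}\ge\kappa\,\mathbb E|N-n|+c_0\mu .$$

The proof is in Appendix B.2. The attack uses the effective budget
$$\Lambda=1+(\kappa+\epsilon)\Delta_A+\epsilon\sqrt{D\Delta_X/k}.$$
If $D$ is large compared with $\mu\Lambda$, it attaches $O(\Lambda)$ traps. Otherwise it first attaches $O(\mu\Lambda)$ pendants, and then $O(\Lambda)$ traps. All injected nodes share one feature vector, and $u$ is the only original node they touch.

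## 5 Conclusions

Injection does not dominate modification at equal budget. For a correctly classified victim of a $k$-layer linearized GNN, the worst-case price of an edge flip is $\Theta(k)$ injected nodes, and the price of a feature change grows with the square root of the victim's degree. Comparisons of robustness under the two threats should account for these factors.

## A Additional Discussions

**Where the one-for-one argument fails.** Let $k=2$, let $D$ be large, and let $v$ be the center of a large star whose leaves have score $1$. Adding the edge $uv$ contributes about $1/\sqrt2$ to $\sqrt D\,z$. A node $w$ placed between $u$ and $v$ contributes about $x_w/(3\sqrt3)$. Equality needs $x_w\approx3.67$, which is not admissible.

**Several victims.** Suppose several victims satisfy the hypotheses of Theorem 1 and have disjoint $k$-hop neighborhoods. Then $4Kk\Delta_A$ nodes dominate an edge-only GMA at all of them simultaneously.

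Indeed, Lemma 3 uses only the $\Delta_u$ flips with an endpoint within distance $k$ of $u$, and $\sum_u\Delta_u\le2\Delta_A$. A victim with $\Delta_u=0$ is unaffected. Any other victim needs at most $2Kk\Delta_u$ nodes, and these do not affect the remaining victims.

Without separation, no bound in terms of $k$, $b$ and $\Delta_A$ gives simultaneous domination. Take $k=1$ and a star with center score $1$. Let the victims be its $n$ leaves, with a common score $\xi$ satisfying
$$\xi/2+(2n+2)^{-1/2}<0<\xi/2+(2n)^{-1/2}.$$
One deletion misclassifies $n-1$ leaves. Injection cannot raise the margin of a leaf it does not touch, so $m$ nodes misclassify at most $mb$ leaves.

**Limitations.** The constants are large and not optimized; our proof gives $b_0=1{,}001{,}001$. Theorem 1 does not cover the remaining cases with $2\le b<b_0$, one-sided ranges such as $[0,1]$, or nonlinear models. The price for a loss summed over nearby victims is also open. We make no claim about the homophily results of Chen et al. (2022).

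## B Proofs of Theorems

A prime denotes a quantity after modification, and a double prime denotes one after injection.

### B.1 Auxiliary Lemmas

The first lemma rests on the classical comparison of a "new better than used in expectation" variable with a memoryless one (Barlow & Proschan, 1975), and on Wald's identity.

**Lemma 2.** *Let $\tau$ be the first return time to $u$. Then:*

*(a) $\Pr(N\le n)\le n/\mu$ for integers $n\ge0$;*

*(b) $\mathbb E\binom N2\le\mu^2$;*

*(c) $\mathbb E|N-n|\le(\mu-\frac12)\ln2$ for some integer $n\ge1$;*

*(d) $k\le\mu\,\mathbb E\min(\tau,k)\le2k$.*

*Proof.* Put $T_n=\mathbb E(N-n)_+$. The strong Markov property at the $(n+1)$-st visit gives
$$T_n\le\mu\Pr(N>n)=\mu(T_n-T_{n+1}).$$
Since $T_n\ge\mu-n$, this proves (a). It also gives $T_n\le\mu\rho^n$ with $\rho=1-1/\mu$. Summing over $n\ge1$ proves (b).

For (c), the case $\mu=1$ is trivial. Otherwise,
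$$\mathbb E|N-n|=n-\mu+2T_n\le\phi(n),\qquad \phi(t)=t-\mu+2\mu\rho^t .$$
Let $t_*>0$ solve $\rho^{t_*}=1/2$. Then $\phi(t_*)=\phi(t_*+1)=t_*$. By convexity, $\phi(n)\le t_*$ for the integer $n\in(t_*,t_*+1]$. Finally, $\ln(1/\rho)=\int_{\mu-1}^\mu dt/t\ge1/(\mu-\frac12)$, so $t_*\le(\mu-\frac12)\ln 2$.

For (d), let $\tau_1,\tau_2,\dots$ be the excursion lengths. Then $N$ is the first $n$ with $\tau_1+\dots+\tau_n\ge k$. Hence $\sum_{i\le N}\min(\tau_i,k)\in[k,2k]$, and Wald's identity applies. ∎

The second lemma is a nodewise stability estimate. See Kenlay et al. (2021) for related operator-norm bounds.

**Lemma 3.** *Suppose a GMA flips at most $\Delta_A$ edges and changes at most $\Delta_X$ scores by at most $\epsilon$ each. Then*
$$z'-z\le7\mu\Lambda/\sqrt D\qquad\text{and}\qquad z'\le3\sqrt{D+\Lambda}.$$

*Proof.* Change the scores first. Since $\|\hat A\|\le1$, the sequence $p_{2j}=\|\hat A^j\mathbf 1_u\|_2^2$ is nonincreasing, so $p_{2k}\le2\mu/k$. By Cauchy–Schwarz, $z$ changes by at most $\epsilon\sqrt{2\mu\Delta_X/k}$. The scores are now bounded in absolute value by $\bar\kappa=\kappa+\epsilon\le3$.

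Next flip the edges, writing $g$ and $g'$ for the functions in (1) before and after the flips. Let $\delta_v$ count the flips at $v$. Then
$$\|P'(v,\cdot)-P(v,\cdot)\|_1\le2\delta_v/d_v,\qquad |g'(v)-g(v)|\le\bar\kappa\,\delta_v/d_v .$$
Reversibility gives $P^k(u,v)\le d_v/D$. Together with the strong Markov property, it also gives
$$\sum_{j<k}P^j(u,v)=\frac{d_v}D\sum_{j<k}P^j(v,u)\le\frac{\mu d_v}D .$$
From $P'^k-P^k=\sum_{j<k}P^j(P'-P)P'^{k-1-j}$ and $\sum_v\delta_v\le2\Delta_A$, we obtain
$$|P'^kg'(u)-P^kg(u)|\le\bar\kappa(4\mu+2)\Delta_A/D .$$
Since $|\sqrt{D'}-\sqrt D|\le\Delta_A/\sqrt D$, the flips change $z$ by at most $7\bar\kappa\mu\Delta_A/\sqrt D$. Adding the two changes proves the first bound.

For the second, (1) gives $z'\le\bar\kappa\sqrt{D+\Delta_A}\le3\sqrt{D+\Lambda}$. ∎

### B.2 Proof for Lemma 1

**Condition (iii).** Use a pendant. After attachment $d_u\ge3$, so (a) holds with $s_1=1$ and $s_2=0.09<\frac12-\frac12\sqrt{2/3}$. Part (b) holds with $n=1$, because $\mathbb E|N-1|$ is $0$ for $k=1$ and $p_1$ for $k=2$.

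**A bound for $(B,L)$-traps.** For $B\ge2$, such a trap has at most $2B^3(1+3L)k$ nodes and degrees at most $B+L+1$.

Set $\varphi(u)=1$, and set $\varphi=B^{-j}$ on tree level $j$, where the root has level $1$. Give middle nodes and leaves the value of their tree node. On the trap, $P\varphi=\varphi$ except at tree level $H$, where $P\varphi-\varphi\le B^{1-H}$. By optional stopping, the walk from the root hits $u$ within $k$ steps with probability at most
$$B^{-1}+kB^{1-H}\le\eta:=B^{-1}+B^{-2}.$$
Every node satisfies $\sqrt2g\ge-\kappa$. Hence, for $i\le k$,
$$\sqrt2\,\mathbb E\,g(W_{i-1})\ge(1-\eta)\sqrt{2/(B+L+2)}-\eta\kappa.\tag{2}$$

**Condition (ii).** Take $B=2$ and $L=0$. By (2) we may set every $s_i=0.101$. Part (b) holds with $n=1$, since $\kappa\,\mathbb E|N-1|\le0.1\mu$.

**Condition (i).** We may assume $k\ge3$. Take $B=10^3$ and $L=10^6$. The right side of (2) then exceeds $c_0$.

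For a sharper estimate, consider an ideal chain on the node types tree, middle and leaf, with transition rows
$$(0,1,0),\qquad(\tfrac14,\tfrac14,\tfrac12),\qquad(0,\tfrac12,\tfrac12).$$
Start it at type tree at time $1$. Give the three types the values $0$, $1/\sqrt2$ and $1$, which are lower bounds for $\sqrt2g$. Let $\bar s_i$ be the expected value at time $i$.

To compare it with the real walk, first replace each step from the root to $u$ by staying at the root. This changes $\sqrt2\,\mathbb Eg$ by at most $2\eta$. The type transitions are then within $\delta=(B+2)/(B+L+2)$ of the ideal ones in total variation. Every ideal row gives mass at least $1/4$ to the middle type, so the ideal chain contracts total variation by a factor $3/4$. The accumulated error is therefore at most $4\delta$. As $4\delta+2\eta<0.0061$, part (a) holds with
$$s_i=\max\{c_0,\ \bar s_i-0.0061\}.$$

Direct calculation gives $\bar s_1=0$, $\bar s_2>0.707$ and $\bar s_3>0.676$. For later times, let $t_i$ and $l_i$ be the ideal probabilities of tree and leaf. They satisfy
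$$t_{i+1}=(1-t_i-l_i)/4,\qquad l_{i+1}=(1-t_i)/2 .$$
Thus $t_i\le1/4$ for $i\ge2$, and $l_i\ge3/8$ for $i\ge3$. So for $i\ge3$,
$$\bar s_{i+1}=\frac{1-t_{i+1}}{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)l_{i+1}\ge\frac{27/32+t_i/4}{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)\frac{1-t_i}2>0.743,$$
where the last step uses that the coefficient of $t_i$ is positive.

It remains to prove (b). All transition probabilities are at most $1/2$, so $p_j\le1/2$ for $j\ge1$. If $k\ge4$, then
$$\sum_{j<k}p_j\bar s_{k-j}\ge0.707(\mu-p_{k-1})+0.036\,p_0-0.031\,p_{k-3}\ge0.707(\mu-\tfrac12).$$
By Lemma 2(c), this is at least $\mathbb E|N-n|+0.0069\mu$ for some $n\ge1$.

If $k=3$, take $n=1$. Then $\mu\le2$ and $\mathbb E|N-1|=p_1+p_2$. The sum exceeds the latter by at least $0.676-0.293p_1-p_2\ge0.029\ge0.0069\mu$.

In both cases, replacing $\bar s$ by $s$ loses at most $0.0061\mu$. Since $\kappa\le 1$, part (b) follows. ∎

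### B.3 Proof for Theorem 1

**Reduction to scores.** Let $\pi$ be a subgradient of the loss at the margins produced by the GMA. Monotonicity gives $\pi\ge0$. Put $\theta=\sum_{c\ne y}\pi_c(\Theta_c-\Theta_y)$. By convexity, it suffices to find a GIA whose value of $(\hat A^kX\theta)_u$ is at least that of the GMA.

If $\theta=0$, inject nothing. Otherwise scale to $\|\theta\|_1=1$ and put $x=X\theta$. Then $|x_v|\le\kappa$, the GMA changes scores by at most $\epsilon$, and the admissible feature $\operatorname{sign}(\theta)$ has score $1$. Correct classification gives $z\le0$. We must achieve $z''\ge z'$ with $O(k\Lambda)$ nodes.

Attaching $q$ traps acts on the walk as follows. At each visit to $u$, toss an independent coin with success probability $\alpha=q/(D+q)$. The walk follows the old graph until the first success, when it steps to a trap root. Put $K_1=232/c_0^2$.

**Case 1: $D\ge K_1\mu\Lambda$.** Attach $q=\lceil28\Lambda/c_0\rceil\le29\Lambda/c_0$ traps. Then
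$$q\le D,\qquad\alpha\mu\le c_0/8,\qquad\sqrt{2/D}\le c_0/4.\tag{3}$$
For the clean walk, put $Y=\sqrt2g(W_k)$ and $h=\mathbb EY$. Then $|Y|\le\kappa$, $h\le0$ and $z=\sqrt{D/2}\,h$.

Let $\beta_j$ be the probability that the first success occurs at time $j$. Among the original nodes, $\sqrt2g$ changes only at $u$, and by at most $\alpha\sqrt{2/D}$. Lemma 1(a) gives
$$h''\ge\mathbb E[(1-\alpha)^NY]+\sum_{j<k}\beta_js_{k-j}-\alpha\sqrt{2/D}.$$
We have $\beta_j\le\alpha p_j$ and $\sum_{j<k}\beta_j=1-\mathbb E(1-\alpha)^N$. Also,
$$0\le(1-\alpha)^N-1+\alpha N\le\alpha^2\tbinom N2 .$$
With Lemma 2(b), these facts yield
$$h''\ge h-\alpha\,\mathbb E[NY]+\alpha\sum_{j<k}p_js_{k-j}-2\alpha^2\mu^2-\alpha\sqrt{2/D}.$$
Take $n$ from Lemma 1(b). Since $n\ge1$ and $h\le0$,
$$\mathbb E[NY]=\mathbb E[(N-n)Y]+nh\le\kappa\,\mathbb E|N-n|+h .$$
Lemma 1(b) and (3) now give $h''\ge(1-\alpha)h+\alpha c_0\mu/2$. Multiplying by $\sqrt{(D+q)/2}$, and using $z\le0$ and Lemma 3,
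$$z''\ge\sqrt{1-\alpha}\;z+\frac{c_0\mu q}{4\sqrt D}\ge z+\frac{7\mu\Lambda}{\sqrt D}\ge z' .$$

**Case 2: $D<K_1\mu\Lambda$.** Lemma 3 gives $z'\le3\sqrt{2K_1\mu\Lambda}$. Put $K_2=144K_1/c_0^2$, and attach pendants until $d_u$ equals $D_1=\lceil K_2\mu\Lambda\rceil$. Let $N_1$, $\mu_1$ and $\tau^{(1)}$ refer to this graph.

An excursion from $u$ is either an old excursion or a pendant excursion, and the latter has mean length $3$. By Lemma 2(d),
$$\mathbb E\min(\tau^{(1)},k)\le\max(2k/\mu,3)\le3k/\mu .$$
A second use of Lemma 2(d) gives $\mu_1\ge\mu/3$.

Now attach $q=\lceil24K_2\Lambda/c_0\rceil$ traps, so that $\alpha=q/(D_1+q)$. Apply Lemma 2(a), conditioning on the number of coin failures before the first success. This number has mean $(1-\alpha)/\alpha$, so the walk enters no trap with probability
$$\mathbb E(1-\alpha)^{N_1}\le\frac{1-\alpha}{\alpha\mu_1}=\frac{D_1}{q\mu_1}\le\frac{c_0}4 .$$
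Lemma 1(a) gives $h''\ge c_0(1-c_0/4)-c_0/4\ge c_0/2$. Therefore
$$z''\ge\frac{c_0}2\sqrt{D_1/2}\ge3\sqrt{2K_1\mu\Lambda}\ge z' .$$

Since $\mu\le k$, both cases use $O(k\Lambda)$ nodes. ∎

### B.4 Proof for Theorem 2

All instances have $y=0$ and $\Theta_1-\Theta_0=(1,0)^\top$. The first feature is the score, so $z$ is the margin. The second feature takes the values $1$ and $-1$ somewhere, which makes $\mathcal D_X=[-1,1]^2$. Unspecified scores are $0$.

**Branches.** A *branch* is a rooted tree in which the score and the number of children depend only on the level. The root has level $1$, score $0$ and $M$ children. The *profile* of a branch is
$$a_i=\lim_{M\to\infty}\mathbb E_{\rm root}\,g(W_{i-1})\quad(1\le i\le k),\qquad a_0=0 .$$
In this limit, the walk always moves down from a node with $M$ children.

For $|\xi|\le1/\sqrt2$, the *timer* $\mathsf T(\xi)$ has $M$ children per node on levels $1,\dots,k-1$, and leaves of score $\sqrt2\xi$ on level $k$. Its profile is $\xi$ at time $k$ and zero earlier.

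**Instances.** Fix $0<\sigma<\lambda\le1/\sqrt2$. Fix also a branch $\Pi$ with nonpositive scores whose profile $(a_i)$ satisfies $|a_k|\le1/2$. Join $u$ to the roots of $n$ copies of $\Pi$ and $n$ copies of $\mathsf T(\xi_n)$.

- The *addition instance* also has $\Delta$ unattached copies of $\mathsf T(\lambda)$, which the GMA joins to $u$. Here $\xi_n=-a_k-(a_{k-1}/2+\sigma\Delta)/n$, and we put $\gamma=\max(|a_k|,\lambda)$.
- The *deletion instance* also has $\Delta$ copies of $\mathsf T(-\lambda)$ joined to $u$, which the GMA detaches. Here $\xi_n=-a_k-(a_{k-1}/2+\sigma\Delta-\lambda\Delta)/n$, and we put $\gamma=|a_k|$.

Below, $o(1)$ refers to letting first $M\to\infty$ and then $n\to\infty$, with $k,b,m,\Delta$ fixed. It is uniform over injections.

Consider any GIA with at most $m$ nodes. Let $U$ be the set of injected neighbors of $u$, and let $e=|U|\le m$. Let $S$ be $\hat A''$ with the row and column of $u$ removed. Using the new degrees, put
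$$\psi_w=\mathbf 1\{w\in U\}/\sqrt{d_w},\qquad R_j=\langle\psi,S^{j-2}\psi\rangle\quad(j\ge2).$$
Start one unit of walk mass at each node of $U$ at time $1$. The mass at $v$ at time $j$ that has not yet hit $u$ is $\sqrt{d_v}\,(S^{j-1}\psi)_v$. Hence $R_j$ is the mass that first hits $u$ at time $j$ and arrives from $U$.

Since $S$ is symmetric with $\|S\|\le1$, the sequence $R_{2j}=\|S^{j-1}\psi\|_2^2$ is nonincreasing. Therefore
$$R_j\ge0,\qquad\sum_jR_j\le e,\qquad R_{2k}\le e/k,\qquad R_2\ge e/(b+1).\tag{4}$$

**Lemma 4.** *In both instances, $\sqrt{D'}z'=(\lambda-\sigma)\Delta+o(1)$ and $\sqrt{D''}z''\le-\sigma\Delta+\Gamma+o(1)$, where*
$$\Gamma=\min\Big\{\frac{e-\sum_{j=2}^kR_j}{\sqrt2},\ \sqrt{mR_{2k}}+\gamma e\Big\}+\frac12\sum_{j=2}^kR_ja_{k-j}.$$

*Proof.* In any graph, (1) gives $\sqrt D\,z=\sum_{v\in\mathcal N[u]}\mathbb E_v\,g(W_{k-1})$.

The injection touches at most $mb$ of the $M$ subtrees below any branch root. At each visit to the root, the walk enters an untouched subtree with probability $1-O((mb+1)/M)$. So injection does not alter the profiles.

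A walk from $u$ with $i<k$ steps left therefore has value $a_i/2+o(1)$. The original members of $\mathcal N[u]$, including $u$ itself, contribute $-\sigma\Delta+o(1)$ in total, by the choice of $\xi_n$. The GMA adds $\lambda\Delta+o(1)$ to this total.

It remains to bound the contribution of $U$. The mass that first hits $u$ from a branch root is $O(ke/M)$. So the mass that hits $u$ by time $k$ contributes $\frac12\sum_{j=2}^kR_ja_{k-j}+o(1)$.

The remaining mass is at most $e-\sum_{j=2}^kR_j$, and $g''\le1/\sqrt2$ everywhere. This gives the first entry of the minimum.

Alternatively, split the remaining mass by its position at time $k$. The part on injected nodes $w$ contributes at most $\sum_w(S^{k-1}\psi)_w\le\sqrt{mR_{2k}}$. The part on original nodes contributes at most $\gamma e+o(1)$, because injection only raises degrees and so $g''\le\gamma+o(1)$ there. ∎

For parts (a)–(d), it now suffices to bound $\Gamma$, uniformly over injections, by a number below $\sigma\Delta$. The empty injection covers the clean graph. Note that every $a_i\le0$, so terms of the last sum may be dropped.

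**Part (a).** Use the deletion instance with $\sigma=1/3$ and $\lambda=2/3$. Put $\ell=\lfloor k/8\rfloor$. In $\Pi$, nodes on levels $2,\dots,\ell+1$ have score $-1$ and two children. Nodes on the other levels up to $k$ have $M$ children, and level $k+1$ consists of leaves.

On the negative levels $g=-1/2$. There the walk moves down, stays, or moves up with probabilities $\frac12,\frac14,\frac14$. At a time $2\le i\le\ell+1$, its level is at most $\ell+1$, and equals $1$ with probability at most $1/4$. So $a_i\le-3/8$ for these $i$.

In the limit, each level increment has conditional mean at least $1/4$ and conditional variance at most $1$. To be on a negative level at time $k$, the martingale part must be at most $-(k-2)/8$. Chebyshev's inequality gives
$$\gamma=|a_k|\le\frac12\cdot\frac{64(k-1)}{(k-2)^2}\le\frac{50}k .$$
The interval $[k-\ell-1,k-2]$ contains at least $\lfloor k/16\rfloor\ge k/32$ even integers $j$, and each has $R_j\ge R_{2k}$. Since $\frac12\cdot\frac38\cdot\frac1{32}>\frac1{200}$,
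$$\Gamma\le\sqrt{mR_{2k}}-\frac{kR_{2k}}{200}+\frac{50m}k\le\frac{100m}k<\frac\Delta3 .$$

**Part (b).** Use the addition instance with $\Pi=\mathsf T(0)$, $\lambda=1/\sqrt2$ and $\lambda b/(b+1)<\sigma<\lambda$. For $m=\Delta$, (4) gives
$$\Gamma\le\lambda(e-R_2)\le\lambda\Delta b/(b+1)<\sigma\Delta .$$

**Part (c).** Use the addition instance with $r=8(b+1)$, $\sigma=r^{-3/2}$ and $\lambda=2\sigma$. In $\Pi$, nodes on level $k-2$ have score $-1$ and $r-2$ children. Nodes on the other levels up to $k$ have $M$ children, and level $k+1$ consists of leaves. Then
$$a_{k-2}=-r^{-1/2},\qquad a_k=-r^{-1/2}(r^{-1}+r^{-2}),$$
so $\gamma=2\sigma$. By (4), $\frac12R_2a_{k-2}\le-4\sigma e$. Hence
$$\Gamma\le\sqrt{me/k}-2\sigma e\le\frac m{8\sigma k}<\sigma\Delta ,$$
where the last step uses $m<8\sigma^2k\Delta=k\Delta/(64(b+1)^3)$.

**Part (d).** Use the instance of (c) with $b=\Delta=1$, so that $\sigma=1/64$. Every node of $U$ is adjacent only to $u$, which gives $e-\sum_{j=2}^kR_j=2^{1-k}e$. Hence $\Gamma\le(2^{1-k}-1/16)e\le0$.

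**Part (e).** Let $u$ have score $1$ and two leaf neighbors of score $-0.9$. Deleting one edge gives $z'=0.05$. With no injected node, or one not adjacent to $u$, the margin is at most $1/3-0.6<0$. If the injected node is adjacent to $u$ and to $j\in\{0,1,2\}$ of the leaves, then
$$z''\le\frac14+\frac12\Big(\frac1{\sqrt{j+2}}-\frac{0.9j}{\sqrt3}-\frac{0.9(2-j)}{\sqrt2}\Big)<-0.01 .\qquad∎$$

**Side conditions of Chen et al.** Their statement also asks that $\Delta\ll|V|\le|E|$ and that the model be trained on the graph. For the first condition, add a large disjoint clique of score $0$.

For the second, add two single-edge components as the training set. One has features $(1/n,0)$ and label $1$, and the other has features $(-1/n,0)$ and label $0$. Minimizing $\ell_2$-regularized cross-entropy makes $\Theta_1-\Theta_0$ a positive multiple of $(1,0)^\top$. These extra components have $g\le o(1)$, so they affect neither Lemma 4 nor the bound in (e).

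### B.5 Proof for Theorem 3

Take $\Delta$ *hubs* of score $-\epsilon/2$. Each hub is adjacent to its own $kn$ leaves and its own $n$ *connectors*, and every connector is also adjacent to $u$. Thus $D=n\Delta+1$. Raising the hub scores by $\epsilon$ makes $z'>0$.

Consider a GIA with $m\le10^{-4}\epsilon\sqrt{kD\Delta}/b$ nodes, and let $n\to\infty$. From here on, degrees and walks refer to the injected graph. The GIA touches $O(\sqrt n)$ nodes. So, up to a uniform error $o(1)$, a walk from $u$ or from a hub follows this chain of types for $k$ steps:

- from $u$, it moves to a connector;
- from a connector, it moves to $u$, stays, or moves to a hub, with probability $1/3$ each;
- from a hub, it moves to a connector with probability $1/(k+1)$, and otherwise to a leaf;
- from a leaf, it stays or moves to a hub, with probability $1/2$ each.

**Contribution of the hubs.** From every type, the chain is at a hub two steps later with probability at least $1/9$. By (1), the hubs contribute to $z''$ at most
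$$-\frac\epsilon{18}\sqrt{\frac\Delta{k+1}}+o(1)\le-0.045\,\epsilon\sqrt{\Delta/k}+o(1).\tag{5}$$

**Contribution of the injected nodes.** The type chain is reversible with weights $1,3,k+1,2k$. So from a hub, it is at $u$ at any given time with probability at most $1/(k+1)$. From $u$, it avoids hubs for $i$ steps with probability at most $(2/3)^{\lfloor i/2\rfloor}$. Hence, for large $n$, for $i\le k$, and for $v$ equal to $u$ or a hub,
$$P^i(v,u)\le1/k+(2/3)^{\lfloor i/2\rfloor}.\tag{6}$$

Let $J$ consist of the injected nodes and the connectors and leaves adjacent to them. Its volume $\nu=\sum_{w\in J}d_w$ is at most $6mb$. Every edge leaving $J$ ends at $u$ or a hub.

Let $q_j(w)$ be the probability that the walk from $w$ first leaves $J$ at step $j$. Let $S_J$ be the principal submatrix of $\hat A''$ on $J$. Then
$$\sum_{w\in J}d_w\big(q_j(w)+q_{j+1}(w)\big)=\big\langle\sqrt d,\ S_J^{j-1}(I-S_J^2)\sqrt d\big\rangle\le\nu\max_{|t|\le1}|t|^{j-1}(1-t^2)\le\frac{2\nu}j .$$

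An injected node $w$ contributes at most $d_wP^k(w,u)/\sqrt D$ to $z''$. Decompose at the exit from $J$, and use (6) and $1/j\le(k-j+1)/k$. The injected nodes contribute in total at most
$$\frac{\nu}{k\sqrt D}\Big(1+2\sum_{i\ge0}(i+1)(2/3)^{\lfloor i/2\rfloor}\Big)=\frac{67\nu}{k\sqrt D}\le0.0402\,\epsilon\sqrt{\Delta/k}.$$
All other nodes have score $0$. Together with (5), this gives $z''<0$ for all large $n$, including for the empty injection. ∎
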